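\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{On the Empirical Content of the Complexity of Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analyst who observes equilibrium play, but not payoffs, may explain it by any game that fits. Barman, Bhaskar, Echenique, and Wierman asked whether the analyst can always choose a game that is easy to solve, and conjectured that some data sets admit only hard explanations. We prove this for bimatrix games, with payoffs taken up to strategic equivalence. Every bimatrix game reduces to an $N\times N$ game that is determined, up to strategic equivalence, by at most $11N$ of its own equilibria. Hence finding an equilibrium is PPAD-hard in every class of games that is closed under strategic equivalence and explains all rationalizable data. The closure assumption is necessary, and, unless PPAD is easy, the number of observations is optimal up to a constant factor. In a smoothed form, hardness persists when the data are explained only up to a small inverse-polynomial error. Finally, data sets that identify hard games can be generated efficiently if and only if one-way functions exist and Nash equilibrium is hard on average.
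\end{abstract}

\section{Introduction}

Finding a Nash equilibrium of a two-player game is PPAD-complete~\cite{CDT}, and this is often read as an objection to equilibrium as a model of behavior. Revealed preference theory offers a reply. Payoffs are chosen by the analyst to account for what the players do. If everything that a hard game explains is also explained by an easy one, then no observation can contradict the hypothesis that players only face easy games. For a single consumer this reply succeeds: Echenique, Golovin, and Wierman~\cite{EGW} showed that every rationalizable set of consumption data is rationalized by a utility function that is easy to maximize.

Barman, Bhaskar, Echenique, and Wierman~\cite{BBEW} took up the same question for mixed strategy behavior in bimatrix games. They explained several kinds of data by games in which one payoff matrix has low rank, and they exhibited a data set that forces high rank. That data set is explained by a coordination game, so it does not force hardness. They conjectured that other data sets do, and left the question open: \emph{can observed equilibrium behavior rule out every tractable explanation?}

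There are two obstacles to a proof. First, the observations are themselves equilibria, and an analyst can write them into the digits of the payoffs. We show that this is possible whenever the data leave any strategically relevant freedom. A hard data set must therefore determine the game completely. Second, a game that is determined by its equilibria needs many of them, with varied supports. Yet if even one of them is easy to find, the game is easy. We overcome both obstacles with a reduction that applies to every bimatrix game.

\paragraph{Summary of results.}
We work in the model of~\cite{BBEW}. Two games are strategically equivalent if they differ only in the units of utility and in payoff terms that a player's own action does not affect. A class of games is \emph{closed} if it respects this equivalence.

Our main construction (Theorem~\ref{thm:main}) turns any game $G$ into an $N\times N$ game that is identified, up to equivalence, by at most $11N$ of its equilibria. All approximate equilibria of the new game yield approximate equilibria of $G$. Consequently, equilibrium computation is PPAD-hard in any closed class that explains all rationalizable data (Theorem~\ref{thm:hard}). Thus a tractable class of this kind exists if and only if all of PPAD can be solved in polynomial time. At constant accuracy we obtain a quasi-polynomial lower bound under the Exponential Time Hypothesis for PPAD, and an unconditional polynomial lower bound on communication. In the other direction, tractable explanations always exist if closure is dropped, or if there are fewer than $N$ observations (Proposition~\ref{prop:warm}).

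We then address two objections. Hardness does not depend on exact observations: it persists in a smoothed form when the data need only be fitted to inverse-polynomial accuracy (Theorem~\ref{thm:noise}). Nor must hard data come from a process that has solved a hard problem. They can be generated in polynomial time exactly when one-way functions exist and Nash equilibrium is hard on average (Theorem~\ref{thm:sample}).

\paragraph{Related work.}
The closest results are the rank lower bounds of~\cite{BBEW} and, for pure strategy observations, of~\cite{BBEWrank}. They exclude particular tractable classes, whereas ours excludes all closed ones, unless PPAD is easy. A different literature studies the analyst's task of finding consistent payoffs~\cite{KU,KS} or describing the set of such payoffs~\cite{ZCL,BPBC}. In our model the analyst's task is a linear program, and the hardness lies with the players.

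Morris and Ui~\cite{MU} relate best-response correspondences to payoffs, and Whitmeyer~\cite{W} identifies the best-response structure of a game from finitely many comparisons. Those results use responses to arbitrary beliefs, while we may use only beliefs that occur in equilibrium. Two ideas in our proof have antecedents elsewhere. Running several copies of a problem, of which any one must be solved, is familiar from proofs of partial knowledge~\cite{CDS}. Propagating a scale factor through triangles is the standard argument for the indecomposability of polytopes~\cite{Sh}.

\section{Preliminaries}

\textbf{Bimatrix games.} A game is a pair $(A,B)$ of real $N\times N$ matrices. At mixed strategies $(x,y)$, the row player's \emph{regret} is $\max_i(Ay)_i-x^TAy$, and the column player's is $\max_j(x^TB)_j-x^TBy$. The pair is an \emph{$\epsilon$-equilibrium} if both regrets are at most $\epsilon$. Following~\cite{BBEW}, a Nash equilibrium is \emph{strict} if each player's support equals her set of pure best responses. (Such equilibria are also called quasi-strict.) We write $e_j$ for a unit vector, $\one$ for the all-ones vector, and $\one_S$ for the indicator vector of $S$.

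The games \emph{strategically equivalent} to $(A,B)$ are those of the form
\[
(\alpha A+\one\lambda^T,\ \beta B+\mu\one^T),\qquad \alpha,\beta>0,\quad \lambda,\mu\in\R^N;
\]
see~\cite{MV}. Equivalent games have the same best responses. Let $\osc(A)=\max_{i,i',j}(A_{ij}-A_{i'j})$. A game is \emph{normalized} if every column of $A$ and of $B^T$ has minimum $0$ and $\osc(A)=\osc(B^T)=1$. Every game with $\osc(A),\osc(B^T)>0$ is equivalent to a unique normalized game.

\medskip\noindent\textbf{Observed behavior.} A \emph{data set} $\D$ is a finite set of pairs of mixed strategies with rational entries, called observations. A game \emph{rationalizes} $\D$ if every observation is a strict Nash equilibrium of it. A rationalization, if one exists, can be found in polynomial time by linear programming~\cite[Proposition~1]{BBEW}. We say that $\D$ \emph{identifies} a game if the rationalizations of $\D$ are exactly the games equivalent to it.

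\begin{definition}[Closed and tractable classes]
A class of games is \emph{closed} if it contains every game equivalent to one of its members. It is \emph{tractable} if some polynomial-time algorithm finds a Nash equilibrium of each member with rational payoffs.
\end{definition}

This notion of tractability is generous. The algorithm need not recognize the class, and it may return any equilibrium, observed or not. Closure is also mild. For example, the closure of the games with a payoff matrix of rank at most $k$ consists of games with a payoff matrix of rank at most $k+1$, so it is tractable for fixed $k$~\cite{GJM}.

\medskip\noindent\textbf{Known lower bounds.} We use the following results about $n\times n$ games with rational payoffs in $[0,1]$. Here $\epsilon_0>0$ is an absolute constant.
\begin{itemize}
\item[(H1)] Finding a $1/n$-equilibrium is PPAD-hard~\cite{CDT}.
\item[(H2)] Under the Exponential Time Hypothesis for PPAD, finding an $\epsilon_0$-equilibrium requires time $n^{\log^{1-o(1)}n}$~\cite{Rub}.
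\item[(H3)] If each player knows only her own matrix, finding an $\epsilon_0$-equilibrium requires $n^{2-o(1)}$ bits of randomized communication~\cite{GR}.
\end{itemize}

\section{Warmup Result: Hiding the Data in the Payoffs}

We first show what any hardness theorem must look like. The explanations below are artificial, but a theorem about all tractable classes has to exclude them.

\begin{proposition}\label{prop:warm}
\begin{itemize}
\item[(a)] Some tractable class contains a rationalization of every rationalizable data set.
\item[(b)] Some closed tractable class contains a rationalization of every rationalizable data set that does not identify a game. For $N\ge3$, no data set with fewer than $N$ observations identifies a game.
\end{itemize}
\end{proposition}

\begin{proof}
Encode data sets by binary strings that end in $1$ and are self-delimiting when read from the right. A rational number \emph{carries} $\D$ if the binary expansion of its numerator, in lowest terms and ignoring sign, ends with the code of $\D$. If the code is the $s$-bit integer $w$, then all numbers $\pm(2^sK+w)/2^T$ with integers $K,T\ge0$ carry $\D$. So every open interval contains a number that carries $\D$. We may assume that $\D$ is nonempty.

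(a) Take the games in which $A_{11}$ carries a nonempty list of equilibria of the game. This class is tractable. Any rationalization of $\D$ can be moved into it by adding a constant to the first column of $A$.

(b) Take the games in which some ratio $(A_{ij}-A_{1j})/(A_{kl}-A_{1l})$, or such a ratio for $B^T$, carries a nonempty list of equilibria of the game. Add the games with $\osc(A)=0$ or $\osc(B^T)=0$, which have pure equilibria. This class is closed and tractable.

If all observed row strategies have full support, we may rationalize with $A=0$, and likewise for columns. Otherwise, let $V_A$ be the space of matrices with zero first row that satisfy the row player's observed indifferences. Those that also satisfy her strict inequalities form a nonempty convex cone $K_A$, which is open in $V_A$ and does not contain $0$. Define $V_B$ and $K_B$ symmetrically. If both spaces have dimension one, both cones are rays and $\D$ identifies a game.

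So suppose that $\dim V_A\ge2$. Pick $A\in K_A$, a position $p$ with $A_p\ne0$, a nonzero $M\in V_A$ with $M_p=0$, and a position $p'$ with $M_{p'}\neq 0$. For small $|t|$ the matrix $A+tM$ lies in $K_A$, and the ratio of its entries at $p'$ and $p$ ranges over an open interval. Choose $t$ so that the ratio carries $\D$.

Finally, with fewer than $N$ observations, some $h\ne0$ is orthogonal to every observed column strategy. All matrices $gh^T$ with $g_1=0$ then lie in $V_A$. Hence $\dim V_A\ge N-1\ge2$, and $\D$ does not identify a game.
\end{proof}

\section{Main Results: Data That Force Hard Games}

Our main theorem says that games identified by their equilibria can simulate all games. Constants in $O(\cdot)$ are absolute throughout.

\begin{theorem}\label{thm:main}
Let $G$ be an $n\times n$ game with rational payoffs in $[0,1]$, where $n\ge11$. Let $\eta\in(0,1]$ be rational and put $N=(22n)^2$. One can compute in polynomial time a normalized $N\times N$ game $G^\eta$ with the following properties.
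\begin{itemize}
\item[(a)] Every $\epsilon$-equilibrium of $G^\eta$ yields a $2200(\epsilon+\eta)$-equilibrium of $G$, by a polynomial-time map that does not read the payoffs.
\item[(b)] From any rational Nash equilibrium of $G$, one can compute in polynomial time a data set $\D$ of at most $11N$ observations that identifies $G^\eta$.
\item[(c)] If every observation of $\D$ is a $\delta$-equilibrium of a normalized game, then every payoff of that game is within $O(N^7\eta^{-6}\delta)$ of the corresponding payoff of $G^\eta$.
\end{itemize}
Each player's matrix in $G^\eta$ depends only on $\eta$ and her matrix in $G$.
\end{theorem}

The game $G^\eta$ is built without knowing an equilibrium of $G$. The data set does require one, but in the next theorem we use only the fact that the data set exists.

\begin{theorem}\label{thm:hard}
Let $\C$ be a closed class that contains, for every $N$, a rationalization of every rationalizable data set with $N$ strategies per player and at most $11N$ observations. There is an absolute constant $\epsilon>0$ such that the following hold for the normalized games in $\C$.
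\begin{itemize}
\item[(i)] Finding a Nash equilibrium, or even a $1/N$-equilibrium, is PPAD-hard.
\item[(ii)] Under the Exponential Time Hypothesis for PPAD, finding an $\epsilon$-equilibrium requires time $N^{\log^{1-o(1)}N}$.
\item[(iii)] Finding an $\epsilon$-equilibrium requires $N^{1-o(1)}$ bits of randomized communication, for $N$ of the form $(22n)^2$.
\end{itemize}
In particular, a closed tractable class explaining every rationalizable data set exists if and only if every problem in PPAD can be solved in polynomial time.
\end{theorem}

The proofs rest on a structural property of equilibria.

\begin{definition}[Idle cover]
Let $(a,b)$ be a Nash equilibrium of a $q\times q$ game. An action $u\in[q]$ is \emph{idle} at $(a,b)$ if $a_u=b_u=0$ and $u$ is a best response for each player. An \emph{idle cover} of size $r$ consists of rational equilibria $(a^c,b^c)$ and sets $I_c$ of at least five actions idle at them, for $c\in[r]$, such that every five actions lie in a common $I_c$.
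\end{definition}

We show that a game with an idle cover can be made identifiable by a small modification. We then embed an arbitrary game in one with an idle cover.

\subsection{Identification from Idle Actions}

Let $(P,Q)$ be a $q\times q$ game with $q\ge6$ and rational payoffs in $[-2,2]$. In its \emph{tip game} $(A,B)$, each player chooses an action and also names an action of the opponent, which receives a tip of $\eta$. Tipping is free. Thus each player has $N=q^2$ strategies, and
\[
A_{(u,w),(v,t)}=P_{uv}+\eta\,[t=u],\qquad B_{(u,w),(v,t)}=Q_{uv}+\eta\,[w=v],
\]
where brackets denote indicators. A player is indifferent among her tips, so she can use them to cancel any small disturbance to her opponent's incentives. This lets us vary the probabilities of idle actions without leaving equilibrium.

\begin{lemma}\label{lem:tip}
Given an idle cover of $(P,Q)$ of size $r$, one can compute in polynomial time a data set $\D$ of at most $rN$ observations that identifies the tip game $(A,B)$. Moreover, if every observation is a $\delta$-equilibrium of a game $(A',B')$, then there is $\alpha\ge0$ such that
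\begin{equation}\label{eq:rigid}
A'_{\sigma j}-A'_{\sigma'j}=\alpha\,(A_{\sigma j}-A_{\sigma'j})+O(N^7\eta^{-6}\delta)
\end{equation}
for all strategies $\sigma,\sigma',j$. The same holds for $B'^T$ and $B^T$, with its own factor $\beta\ge0$.
\end{lemma}

\begin{proof}
The construction treats the players symmetrically, so we analyze the row player.

\medskip\noindent\emph{The observations.} Her payoff depends on her strategy only through her action. Let $\pi:\R^N\to\R^q$ be the linear map that gives the payoffs of her actions:
\[
\pi(e_{(v,t)})=Pe_v+\eta e_t .
\]
For $c\in[r]$, define a linear map $L_c:\R^q\to\R^N$ and vectors $d^c_j\in\R^N$ by
\[
(L_cz)_{(v,t)}=\frac{b^c_v\,(z_t-\bar z)}{\eta},\qquad d^c_j=e_j-L_c\pi(e_j),
\]
where $\bar z$ is the mean of the entries of $z$. Then $L_c\one=0$, the entries of $L_cz$ sum to zero, and $\pi(L_cz)=z-\bar z\one$. In particular, $\pi(d_j^c)$ is a multiple of $\one$.

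A \emph{test} for $c$ is a pair $(J,\ell)$, with $J\subseteq[q]$ and $\ell\in\R^N$, of one of three kinds:
\begin{itemize}
\item the \emph{basic} test has $J=I_c$ and $\ell=\one_{J\times[q]}$;
\item the test that \emph{raises} $j\in I_c\times[q]$ has $J=I_c$ and $\ell=\one_{J\times[q]}+e_j$;
\item the test that \emph{drops} $u\in I_c$ has $J=I_c\setminus\{u\}$ and $\ell=\one_{J\times[q]}$.
\end{itemize}
Since $|I_c|\le q-1$, there are at most $N$ tests for each $c$, and $\|\ell\|_1\le N$. Put $\tau=\eta/(16N^2)$, $S=\Supp(a^c)$, and $y^c_{(v,t)}=b^c_v/q$. For each test define
\begin{equation}\label{eq:obs}
y\;=\;y^c+\tau L_c\one_{S\cup J}+\tau\sum_j\ell_jd^c_j
\;=\;y^c+\tau\ell+\tau L_c\big(\one_{S\cup J}-\pi(\ell)\big).
\end{equation}
Define $x$ from the same test with the players exchanged.

We have $\|\one_{S\cup J}-\pi(\ell)\|_\infty\le4N$. So the last term of~\eqref{eq:obs} has absolute value at most $b^c_v/(2N)$ in position $(v,t)$. It follows that $y$ is nonnegative, has support $(\Supp(b^c)\cup J)\times[q]$, and has total mass $1+\tau\|\ell\|_1\le2$. Symmetrically, $x$ has support $(S\cup J)\times[q]$. Furthermore,
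\begin{equation}\label{eq:pay}
\pi(y)=Pb^c+\tau\one_{S\cup J}+\text{a multiple of }\one .
\end{equation}
All actions in $S\cup J$ maximize $Pb^c$, so they are exactly the maximizers of $\pi(y)$. The same reasoning applies to the column player. Hence $(x,y)$, rescaled to probability vectors, is a strict Nash equilibrium of $(A,B)$. Let $\D$ consist of these equilibria.

\medskip\noindent\emph{Comparing two rows.} Suppose that all observations are $\delta$-equilibria of $(A',B')$, and put $\gamma=\delta/\tau^2$. Fix strategies $\sigma,\sigma'$ with distinct actions $k,k'$, and consider the row vectors
\[
\varphi=A'_\sigma-A'_{\sigma'},\qquad \psi=A_\sigma-A_{\sigma'}.
\]
Call $c$ \emph{good} if $k,k'\in I_c$. In any test with $k,k'\in J$, both $\sigma$ and $\sigma'$ have probability at least $\tau/2$. Their payoffs under $A'$ are therefore within $2\delta/\tau$ of the best payoff, and so $|\varphi y|\le4\delta/\tau$ for the vector $y$ in~\eqref{eq:obs}.

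Relative to the basic test, raising $j$ changes $y$ by $\tau d^c_j$, and dropping $u$ changes it by $-\tau L_ce_u-\tau\sum_td^c_{(u,t)}$. So for good $c$,
\begin{align}
\varphi d_j^c&=O(\gamma) &&\text{for all } j\in I_c\times[q],\label{eq:d}\\
\varphi L_ce_u&=O(q\gamma) &&\text{for all } u\in I_c\setminus\{k,k'\}.\label{eq:L}
\end{align}

We extend~\eqref{eq:L} to actions that are not idle. Take any $v$ and any $u,u'\notin\{k,k'\}$, and choose $c$ with $k,k',v,u,u'\in I_c$. The identity
\[
e_{(v,u)}-e_{(v,u')}=d^c_{(v,u)}-d^c_{(v,u')}+\eta L_c(e_u-e_{u'})
\]
gives $\varphi_{(v,u)}-\varphi_{(v,u')}=O(q\gamma)$, a conclusion that does not mention $c$. Now let $c$ be any good index, and pick $u'\in I_c\setminus\{k,k'\}$. For every $u\notin\{k,k'\}$,
\begin{equation}\label{eq:Lall}
\varphi L_ce_u=\varphi L_ce_{u'}+\frac1\eta\sum_vb_v^c\big(\varphi_{(v,u)}-\varphi_{(v,u')}\big)=O(q\gamma/\eta).
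\end{equation}

Let $c$ be good, let $j\in I_c\times[q]$, and put $z=\pi(e_j)$. Then $\|z\|_\infty\le3$ and $z_k-z_{k'}=\psi_j$. Since $L_c\one=0$,
\[
e_j=d_j^c+\psi_j\,L_ce_k+\sum_{u\ne k,k'}(z_u-z_{k'})\,L_ce_u .
\]
Apply $\varphi$ and write $\alpha_c=\varphi L_ce_k$. By~\eqref{eq:d} and~\eqref{eq:Lall},
\begin{equation}\label{eq:local}
\varphi_j=\alpha_c\psi_j+O(N\gamma/\eta).
\end{equation}
For every good $c$, this applies to $j=(k,k)$ and $j=(k,k')$, where $\psi_{(k,k)}-\psi_{(k,k')}=2\eta$. So every such $\alpha_c$ is within $O(N\gamma/\eta^2)$ of the single number $(\varphi_{(k,k)}-\varphi_{(k,k')})/(2\eta)$. Each $j$ belongs to $I_c\times[q]$ for some good $c$. Thus for each unordered pair $\{\sigma,\sigma'\}$ with distinct actions there is a number $\alpha_{\sigma\sigma'}$ such that, entrywise,
\begin{equation}\label{eq:edge}
A'_\sigma-A'_{\sigma'}=\alpha_{\sigma\sigma'}(A_\sigma-A_{\sigma'})+O(N\gamma/\eta^2).
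\end{equation}

\medskip\noindent\emph{A common factor.} Let $\sigma_1,\sigma_2,\sigma_3$ have distinct actions $k_1,k_2,k_3$. Let $u$ be a fourth action and put $h=e_{(1,k_1)}-e_{(1,u)}$. Then $A_{\sigma_1}h=\eta$ and $A_{\sigma_2}h=A_{\sigma_3}h=0$. Multiplying the three instances of~\eqref{eq:edge} by $h$ and summing around the triangle gives
\[
\alpha_{\sigma_1\sigma_2}-\alpha_{\sigma_1\sigma_3}=O(N\gamma/\eta^3).
\]
Any two pairs $\{\sigma_1,\sigma_2\}$ and $\{\sigma_3,\sigma_4\}$ are linked by four such steps. Indeed, since $q\ge6$, we can choose $\omega,\omega'$ with two further actions and pass through $\{\sigma_1,\omega\}$, $\{\omega',\omega\}$, and $\{\sigma_3,\omega\}$. So~\eqref{eq:edge} holds with one factor $\alpha$ and error $O(N\gamma/\eta^3)$. It then also holds for strategies with the same action, by comparing both with a third.

\medskip\noindent\emph{The sign.} Consider an observation that drops $u$. By~\eqref{eq:pay}, a strategy with action $u$ earns at least $\tau/2$ less under $A$ than every strategy in the support. If $\alpha<0$, deviating to it gains at least $|\alpha|\tau/2-O(N\gamma/\eta^3)$ under $A'$. This gain is at most $\delta$, so
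\[
|\alpha|=O\big(N\gamma/(\eta^3\tau)\big)=O(N^7\eta^{-6}\delta).
\]
In this case we replace $\alpha$ by $0$. This proves~\eqref{eq:rigid}.

Finally, if $(A',B')$ rationalizes $\D$, then~\eqref{eq:rigid} with $\delta=0$ gives $A'=\alpha A+\one\lambda^T$. Some observations do not have full support, so strictness excludes $\alpha=0$. The same applies to $B'$. Hence $\D$ identifies $(A,B)$.
\end{proof}

\subsection{Hard Games with Idle Actions}

We now take eleven copies of a given game. Every equilibrium must solve at least one copy, and any one copy can be solved while almost all actions in the others stay idle.

\begin{lemma}\label{lem:base}
Let $G$ be as in Theorem~\ref{thm:main}, and let $q=22n$. One can compute in polynomial time a $q\times q$ game $(P,Q)$ with payoffs in $[-2,2]$ such that:
\begin{itemize}
\item[(a)] every $\epsilon$-equilibrium of $(P,Q)$ yields a $726\epsilon$-equilibrium of $G$;
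\item[(b)] every rational Nash equilibrium of $G$ yields an idle cover of $(P,Q)$ of size $11$.
\end{itemize}
Both maps run in polynomial time, and the first does not read the payoffs.
\end{lemma}

\begin{proof}
Add $1$ to all payoffs, so that $G=(R,C)$ has entries in $[1,2]$. Let $E$ be the $n\times n$ all-ones matrix and let $r=11$. The matrices $P$ and $Q$ are block diagonal, with $r$ copies of
\[
\begin{pmatrix}R&R-2E\\0&-2E\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}C&C\\E&E\end{pmatrix},
\]
respectively. Index actions by $(c,i)\in[r]\times[2n]$. Call a row $(c,i)$ \emph{real} if $i\le n$, and a \emph{dummy} otherwise.

(a) We may assume $\epsilon\le1/726=1/(6r^2)$, since every pair of strategies is a $1$-equilibrium of $G$. Let $(a,b)$ be an $\epsilon$-equilibrium, and let $X_d$ and $Y_d$ be the masses that $a$ and $b$ put on copy $d$. Choose $c$ with $Y_c$ largest, so $Y_c\ge1/r$. We use the fact that regret is the probability-weighted sum of the shortfalls of a player's actions from her best payoff.

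Every column in copy $d$ earns between $X_d$ and $2X_d$. The best column thus earns at least $1/r$, and $Y_c(1/r-2X_c)\le\epsilon$. Hence $X_c\ge1/(2r)-r\epsilon/2$. Each dummy row of copy $c$ earns at least $Y_c$ less than each real row of that copy, so these dummies have total mass at most $r\epsilon$. The real rows of copy $c$ therefore have mass
\[
X\ \ge\ \frac1{2r}-\frac{3r\epsilon}2\ \ge\ \frac1{4r}.
\]
For $i,j\in[n]$, set $x_i=a_{(c,i)}/X$ and $y_j=(b_{(c,j)}+b_{(c,n+j)})/Y_c$. (On inputs with $X=0$, the map returns an arbitrary pair.) The real row $(c,i)$ earns $Y_c(Ry)_i$ plus a term independent of $i$. The columns $(c,j)$ and $(c,n+j)$ earn $X(x^TC)_j$ plus a term independent of $j$. So each player's regret at $(a,b)$ is at least $XY_c$ times her regret at $(x,y)$ in $G$. Thus $(x,y)$ is a $4r^2\epsilon$-equilibrium of $G$, and $4r^2<726$.

(b) Let $(x,y)$ be an equilibrium of $G$, with payoffs $\rho=x^TRy$ and $\kappa=x^TCy$ in $[1,2]$. Let $b^c$ equal $\big((1-\rho/2)y,\ (\rho/2)y\big)$ on copy $c$ and zero elsewhere. Let $a^c$ be proportional to the vector that equals $x$ on the real rows of copy $c$, equals $\kappa$ on the dummy $(d,n+c)$ for each $d\ne c$, and is zero elsewhere. These dummies exist because $n\ge r$.

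Against $b^c$, the real row $(c,i)$ earns $(Ry)_i-\rho\le0$, with equality on $\Supp(x)$. The dummies of copy $c$ earn $-\rho$, and all other rows earn $0$. Against $a^c$, before rescaling, the columns $(c,j)$ and $(c,n+j)$ earn $(x^TC)_j\le\kappa$, with equality on $\Supp(y)$. All other columns earn $\kappa$. Hence $(a^c,b^c)$ is an equilibrium at which every action in
\[
I_c=\{(d,i): d\ne c,\ i\ne n+c\}
\]
is idle. An action is missing from at most two of the eleven sets $I_c$, so every five actions lie in a common one.
\end{proof}

\subsection{Combining the Constructions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(P,Q)$ be given by Lemma~\ref{lem:base}, let $(A,B)$ be its tip game, and let $G^\eta$ be the normalization of $(A,B)$. From the displayed blocks, $\osc(A)$ and $\osc(B^T)$ lie in $[1,3]$. Each player's matrix depends only on $\eta$ and her matrix in $G$.

An $\epsilon$-equilibrium $(x,y)$ of $G^\eta$ is a $3\epsilon$-equilibrium of $(A,B)$. Let $(a,b)$ be its marginals on actions. For every action $u$,
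\[
(Pb)_u\le\pi(y)_u\le x^TAy+3\epsilon\le a^TPb+\eta+3\epsilon,
\]
and likewise for the column player. Lemma~\ref{lem:base}(a) now gives (a). Lemmas~\ref{lem:base}(b) and~\ref{lem:tip} give (b).

For (c), let $(A',B')$ be the given normalized game, let $\bar A$ be the row player's matrix in $G^\eta$, and put $\zeta=N^7\eta^{-6}\delta$. Maximizing both sides of~\eqref{eq:rigid} over $\sigma'$ gives $A'=\alpha\osc(A)\bar A+O(\zeta)$ entrywise. Both $A'$ and $\bar A$ have largest entry $1$, so $\alpha\osc(A)=1+O(\zeta)$. Hence $A'=\bar A+O(\zeta)$. The column player is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Every rational bimatrix game $G$ has a rational equilibrium. By Theorem~\ref{thm:main}(b), some data set of at most $11N$ observations identifies $G^\eta$. The class $\C$ contains a rationalization of it and is closed. So $G^\eta\in\C$ for all $G$ and $\eta$ as in Theorem~\ref{thm:main}.

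For (i), take $\eta=1/N$. A $1/N$-equilibrium of $G^\eta$ yields a $4400/N$-equilibrium of $G$. Since $4400/N\le1/n$, (H1) applies. For (ii) and (iii), take a rational constant $\epsilon=\eta\le\min(\epsilon_0,1)/4400$ and apply (H2) and (H3), using $N=484n^2$. The reduction needs no communication, since each player builds her own matrix and decoding does not read the payoffs. The last assertion follows from (i) in one direction, and by taking the class of all games in the other.
\end{proof}

\section{Noisy and Efficiently Generated Data}

\subsection{Approximate Explanations}

An analyst who may fit the data approximately can again hide them in low-order digits. This helps only players who see their payoffs exactly. We therefore use the smoothed model of~\cite{CDT}, in which an algorithm reads the binary digits of slightly perturbed payoffs. No strictness is required of the explanation, since normalization already excludes constant payoffs.

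\begin{theorem}\label{thm:noise}
Let $\C$ be a class of normalized games. Suppose that for every rationalizable data set with $N$ strategies and at most $11N$ observations, some game in $\C$ has all the observations as $N^{-17}$-equilibria. Suppose also that, for every game in $\C$, a fixed polynomial-time algorithm finds with probability at least $2/3$ a $1/N$-equilibrium of the game obtained by adding independent uniform noise from $[-1/N,1/N]$ to each payoff. Then every problem in PPAD can be solved in randomized polynomial time.
\end{theorem}

\begin{proof}
Given $G$, take $\eta=1/N$. By Theorem~\ref{thm:main}(c), some $G'\in\C$ is within $O(N^{-4})$ of $G^\eta$ in every entry. The perturbed versions of corresponding entries have total variation distance $O(N^{-3})$. There are $2N^2$ entries, so the two perturbed games have total variation distance $O(1/N)$.

Run the algorithm, with its time bound, on a perturbation of $G^\eta$, sampling digits as they are read. It succeeds with probability $2/3-O(1/N)$, and its output is then a $3/N$-equilibrium of $G^\eta$. Theorem~\ref{thm:main}(a) yields an $8800/N$-equilibrium of $G$, which is a $1/n$-equilibrium for $n\ge19$. The answer can be checked, so repetition and (H1) complete the proof.
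\end{proof}

Polynomially many samples of pure play suffice for this accuracy. With $\mathrm{poly}(N/\delta)$ independent plays from each observation, all empirical frequencies are within $\delta/6$ of the truth in $\ell_1$ with high probability. Regrets in normalized games then change by at most $\delta/2$. So $G^\eta$ has the empirical frequencies as $\delta/2$-equilibria, and Theorem~\ref{thm:main}(c) applies to every normalized game that does.

\subsection{Generating Hard Data}

So far our data sets were computed from a solution to a hard problem. We now ask whether an efficient process, such as a mediator who recommends strategies, could produce them.

In this subsection, algorithms receive $1^k$ and run in randomized polynomial time. A probability is \emph{negligible} if it is $k^{-\omega(1)}$. A sequence of random games is \emph{hard} if every algorithm, given the $k$th game, finds a Nash equilibrium with only negligible probability. Nash equilibrium is \emph{hard on average} if some algorithm samples a hard sequence. A \emph{generator of hard data} is an algorithm whose output $\D_k$ always identifies a normalized game $\Gamma_k$, such that the sequence $\Gamma_k$ is hard.

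\begin{theorem}\label{thm:sample}
A generator of hard data exists if and only if one-way functions exist and Nash equilibrium is hard on average.
\end{theorem}

We use a result of Conitzer and Sandholm~\cite[Definition~4 and Theorem~1]{CS}. From a CNF formula $\phi$ they construct in polynomial time a symmetric game $H_\phi$ whose strategies include the literals and a special strategy $o$. Against $o$, the strategy $o$ pays $0$ and every other strategy pays $-2$. The equilibria are exactly $(o,o)$ and, for each satisfying assignment, the pair in which both players mix uniformly over its literals.

\begin{lemma}\label{lem:plant}
From $\phi$ and a game $G=(R,C)$ with payoffs in $[0,1]$, one can compute a game $H$ with two properties. Every satisfying assignment of $\phi$ yields an equilibrium of $H$. Every equilibrium of $H$ yields a satisfying assignment of $\phi$ or an equilibrium of $G$. All three maps run in polynomial time.
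\end{lemma}

\begin{proof}
In $H_\phi$, replace $o$ by clones $o_1,\dots,o_n$ for each player, and let $(o_i,o_j)$ pay $(R_{ij},C_{ij})$. The equilibria given by satisfying assignments are unaffected.

Let $(x,y)$ be an equilibrium of $H$, and merge the clones to obtain $(\bar x,\bar y)$. Let $\rho\in[0,1]$ be the row player's best payoff in $G$ against $y$ conditioned on the clones, with $\rho=0$ if $y$ uses no clone. Define $\kappa$ symmetrically. Then $(\bar x,\bar y)$ is an equilibrium of $H_\phi$ with the payoffs at $(o,o)$ changed to $(\rho,\kappa)$.

Up to an additive constant, column $o$ of the row player's matrix is $(2+\rho)e_o$ in this game and $2e_o$ in $H_\phi$. So if we multiply $\bar y_o$ by $(2+\rho)/2$ and $\bar x_o$ by $(2+\kappa)/2$ and rescale, we obtain an equilibrium of $H_\phi$ with the same supports. Hence either $\Supp(x)$ lists the literals of a satisfying assignment, or both players use only clones. In the latter case $(x,y)$ is an equilibrium of $G$.
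\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Suppose a generator exists. Linear programming computes $\Gamma_k$ from $\D_k$, so Nash equilibrium is hard on average. The map from the generator's coins to $(1^k,\Gamma_k)$ is one-way, because any preimage produces a data set of equilibria of $\Gamma_k$. This is the usual link between hard solved instances and one-way functions~\cite{Imp}.

For the converse we need a standard rounding fact: there is a polynomial $p$ such that, in a game of bit length $L$, a $\theta^2$-equilibrium with $\theta=2^{-p(L)}$ yields an exact one in polynomial time. Indeed, each pure strategy has probability at most $\theta$ or is within $\theta$ of a best response. Record one valid alternative for each strategy. Replace $\theta$ by a variable $t\ge0$, and minimize $t$ over pairs of mixed strategies subject to the recorded inequalities. This linear program has value at most $\theta$. The value has bit length polynomial in $L$, independently of $\theta$, so for suitable $p$ it is zero.

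Now let $f$ be one-way and let $G_k$ be a samplable hard sequence, rescaled to $[0,1]$. The generator draws $G_k$ and, independently, a uniform $s\in\{0,1\}^k$. From $f(s)$ it builds the Cook--Levin formula $\phi$ whose satisfying assignments encode the $k$-bit preimages of $f(s)$. It forms the game $H$ of Lemma~\ref{lem:plant} and rescales it to $[0,1]$, duplicating strategies if there are fewer than eleven. It sets $\eta=\theta^2/2200$, where $\theta$ is the rounding threshold for $H$. Since it knows $s$, it knows an equilibrium of $H$, and it outputs the data set given by Theorem~\ref{thm:main}(b).

This data set identifies $\Gamma_k=H^\eta$, which can be computed from $f(s)$ and $G_k$ alone. By Theorem~\ref{thm:main}(a) and rounding, any equilibrium of $\Gamma_k$ yields one of $H$. It therefore yields a preimage of $f(s)$ or an equilibrium of $G_k$. Each outcome has negligible probability, since an algorithm attacking either problem can sample the other instance itself.
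\end{proof}

\section{Discussion and Future Work}

\paragraph{Consumers and games.} For a single consumer, tractability places no restriction on rationalizable data~\cite{EGW}. With two players, and payoffs taken up to strategic equivalence, it does, unless PPAD is easy. The evidence consists only of equilibria of one game. No variation in the available strategies is needed.

\paragraph{Testing and identification.} The question in~\cite{BBEW} was posed as one of testing, as distinct from recovering payoffs. Proposition~\ref{prop:warm} shows that the two are linked: a rationalizable data set that fails to identify a game is always explained within one fixed closed tractable class.

\paragraph{Degeneracy.} Our games are degenerate, because players are indifferent among tips. The model of~\cite{BBEW} allows this, and Theorem~\ref{thm:noise} does not need the indifferences to be exact. We have not shown that the exact equilibria of a nondegenerate game can force hardness.

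\paragraph{Sharper bounds.} The number of observations needed to force hardness lies between $N$ and $11N$, and we have not optimized the tolerance $N^{-17}$. A version of Theorem~\ref{thm:main} with $N=O(n)$ would raise the communication bound to $N^{2-o(1)}$.

\end{document}
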